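# THE COMPLEXITY OF SELF-CONCORDANT CONVEX PROGRAMS ON HADAMARD SURFACES

Claude

*Autonomous unpublished manuscript*

**Introduction.** Consider a convex program on a complete Riemannian manifold, with $m$ constraints and a $k$-self-concordant logarithmic barrier function. Udrişte [13] bounded the number of Newton iterations of the short-step barrier algorithm by $O(k\sqrt m\,\Lambda)$, where $\Lambda=\ln(m\mu_0/\epsilon)$. This bound involves neither the dimension nor the curvature. In the Euclidean plane it is far from optimal: if the objective varies by at most $m\mu_0$ on the feasible set, cutting planes need only $O(\Lambda)$ evaluations.

We determine how far the bound can be improved on Hadamard surfaces, i.e., complete simply connected surfaces of nonpositive curvature. Over the surfaces with curvature between $-a^2$ and $-1$, the worst-case number of evaluations of the objective has the exact order

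$$k\sqrt m\,\min\{\Lambda,\,1+\ln a\}+\Lambda .$$

Without pinching, there is one fixed surface of bounded negative curvature on which no algorithm improves Udrişte's bound by more than a constant factor. The lower bounds apply to randomized algorithms which know the metric and the constraints, and which receive the whole germ of the objective at each evaluation.

Throughout, $k\sqrt m$ and $\Lambda$ exceed an absolute constant, the objective is normalized as above, and self-concordance is meant in the three-vector sense of [8]. We count evaluations, not arithmetic operations.

§**1** specifies the programs and the algorithms, and states the result.

§**2** hides a binary word in a Busemann function, by perturbations supported in nested thin ellipses.

§**3** turns this function into convex programs and proves the lower bound.

§**4** proves the upper bound, by means of an area estimate for the Hessian metric of the barrier.

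The idea of hiding a minimizer among the exponentially many directions of a negatively curved space is due to Hamilton and Moitra [5]. Criscitiello and Boumal [2], [3] combined it with bump functions, and showed that deterministic first-order methods need $\Omega(r/\ln r)$ exact evaluations in a hyperbolic ball of radius $r$. Later work in hyperbolic space treats higher derivatives [6] and Lipschitz objectives [1], [14]. These results are not expressed in terms of a barrier, and our upper bound shows that no fixed pinched surface can give the product $k\sqrt m\,\Lambda$. Criscitiello, Nieuwboer and Walter [4] showed that negative curvature forces large barrier parameters; we study the cost of a program once that parameter is given. The upper bound uses the Newton estimate of Hirai, Nieuwboer and Walter [8], the cutting planes of Rusciano [11], and the Fiala–Hartman inequality [7], [12].

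**1. Convex programs on Hadamard surfaces.** Let $(M,g)$ be a Hadamard surface, with Riemannian connection $\nabla$ and curvature $K$. Consider the program

$$\max f_0(x)\quad\text{subject to}\quad f_\alpha(x)\le0,\ \ \alpha=1,\dots,m;\quad x\in M. \tag{P}$$

Its feasible set is $F$, and $F^0$ is the set where all the inequalities are strict. Put

$$\phi(x,\mu)=-\frac{f_0(x)}{\mu}-\sum_{\alpha=1}^m\ln(-f_\alpha(x)),\qquad H=\operatorname{Hess}\phi ,$$

and let $x(\mu)$ be the minimum point of $\phi(\cdot,\mu)$. Given $k\ge1$ and $\mu_0>0$, we call (P) *admissible* if:

(H1) $-f_0,f_1,\dots,f_m$ are $C^\infty$ and convex on $M$, $F$ is compact, and $F^0\ne\emptyset$;

(H2) for every $\mu>0$ we have, on $F^0$, $H>0$ and $|\nabla^3\phi(X,Y,Z)|\le2k\|X\|_H\|Y\|_H\|Z\|_H$;

(H3) $\max_Ff_0-\min_Ff_0\le m\mu_0$.

Condition (H2) is the self-concordance of [8]. Imposing it only for $X=Y=Z$, or dropping (H3), enlarges the class of programs and therefore preserves our lower bounds.

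An algorithm is given $(M,g)$, the constraints, $k$, $\mu_0$, the exact center $x(\mu_0)$, and the accuracy $\epsilon=m\mu_0e^{-\Lambda}$. A *query* at any $x\in M$ returns the germ of $f_0$ at $x$. An *$\epsilon$-solution* is a point of $F$ where $f_0\ge\max_Ff_0-\epsilon$. Let $T(M;k,m,\Lambda)$ be the least number of queries with which a randomized algorithm finds an $\epsilon$-solution of each admissible program with probability at least $1/2$.

For $1\le a<\infty$, we call $M$ *$a$-pinched* if $-a^2\le K\le-1$ after a constant rescaling of $g$. Such a rescaling changes neither $\nabla$ nor $T$. Every Hadamard surface counts as $\infty$-pinched. The letters $c,C$ denote positive absolute constants, which may change from line to line.

**1.1. Theorem.** *There is an absolute constant $C_0$ such that the following statements hold for all $a\in[1,\infty]$, $k\sqrt m\ge C_0$ and $\Lambda\ge C_0$.*

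*1) Every $a$-pinched Hadamard surface $M$ satisfies*

$$T(M;k,m,\Lambda)\le C\big(k\sqrt m\,\min\{\Lambda,1+\ln a\}+\Lambda\big).$$

*Deterministic algorithms using derivatives of order at most two achieve this.*

*2) There is an $a$-pinched Hadamard surface $M_a$ of bounded negative curvature, depending only on $a$, such that*

$$T(M_a;k,m,\Lambda)\ge c\big(k\sqrt m\,\min\{\Lambda,1+\ln a\}+\Lambda\big).$$

The cases $a=1$ and $a=\infty$ give the following statement.

**1.2. Corollary.** *For $k\sqrt m\ge C_0$ and $\Lambda\ge C_0$, the number $T$ has order $k\sqrt m+\Lambda$ on the hyperbolic plane, and order $k\sqrt m\,\Lambda$ on $M_\infty$.*

**2. Nested perturbations of a Busemann function.** Let $\mathbb H=\{(y,t):t>0\}$ carry the metric $g_0=(dy^2+dt^2)/t^2$, with norm $|\cdot|$ and connection $D$. The orthonormal frame $e_0=t\partial_t$, $e_1=t\partial_y$ satisfies

$$D_{e_0}e_0=D_{e_0}e_1=0,\qquad D_{e_1}e_0=-e_1,\qquad D_{e_1}e_1=e_0. \tag{1}$$

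We use the functions

$$b=\ln\frac{1+y^2+t^2}{2t},\qquad b_\xi=\ln\frac{(y-\xi)^2+t^2}{t}\quad(\xi\in\mathbb R).$$

The first is $\ln\cosh$ of the distance from $(0,1)$, and the second is a Busemann function. Thus $|db|<1$ and $|db_\xi|=1$. For $u=b$ and $u=b_\xi$ we have

$$D^2u=g_0-du\otimes du,\qquad D^3u(X,Y,Z)=-D^2u(X,Y)\,du(Z)-D^2u(X,Z)\,du(Y).$$

Fix $p\ge1$ and define

$$A=D^2b+\frac{g_0}{p},\qquad A_\xi=A+D^2b_\xi,\qquad \Theta_\xi(X,Y,Z)=\sqrt p\sum_{\rm cyc}|X|_A|Y|_{A_\xi}|Z|_{A_\xi}.$$

Inequalities between trilinear expressions are understood at arbitrary $X,Y,Z$. Since $|X|\le\sqrt p\,|X|_A$,

$$|D^3b|+\frac{|X||Y||Z|}{p}\le3\sqrt p\,|X|_A|Y|_A|Z|_A\le\Theta_\xi,\qquad |D^3b_\xi|\le\Theta_\xi. \tag{2}$$

Let $0<\eta\le1/10$. For a word $w\in\{-1,1\}^n$, put

$$R_j=\frac{(\eta/2)^j}{4\sqrt p},\qquad \xi_0=0,\qquad \xi_{j+1}=\xi_j+\eta w_{j+1}R_j,$$

$$\sigma_j=\sqrt{(y-\xi_j)^2+t^2/p},\qquad E_j=\{\sigma_j\le R_j\}.$$

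The set $E_j$ depends only on the first $j$ letters. The two possible sets $E_{j+1}$ are disjoint, and both lie in $\{\sigma_j<R_j/2\}$. Also $|\xi_j|\le1/4$.

Fix a smooth function $\chi:\mathbb R\to[0,1]$, equal to $1$ on $(-\infty,1/4]$ and to $0$ on $[1,\infty)$. Define

$$B=b_{\xi_0}+\sum_{j=0}^{n-1}\chi(\sigma_j^2/R_j^2)\,(b_{\xi_{j+1}}-b_{\xi_j}),\qquad W=b+3B.$$

The ellipses have axis ratio $\sqrt p$. This choice makes the next estimates uniform in $p$, although the radii $R_j$ decrease only by a constant factor.

**2.1. Lemma.** *At every point of $\mathbb H$ there is $\xi\in\{\xi_0,\dots,\xi_n\}$ such that $\psi=B-b_\xi$ satisfies, at that point,*

$$|d\psi|\le C\eta,\qquad |D^2\psi(X,Y)|\le C\eta|X|_{A_\xi}|Y|_{A_\xi},\qquad |D^3\psi|\le C\eta\,\Theta_\xi .$$

*The constant does not depend on $p,\eta,n,w$.*

**Proof.** The shells $\{R_j/2\le\sigma_j\le R_j\}$, $j<n$, are closed and disjoint. Off the shells, $B$ agrees locally with some $b_{\xi_j}$, and we may take $\psi=0$.

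At a point of the $j$-th shell take $\xi=\xi_j$, and put $u=(y-\xi)/R_j$, $s=t/R_j$, $\tau=s^2$. Then $e_0=2\tau\partial_\tau$, $e_1=s\partial_u$, and near the point

$$\psi=\chi\Big(u^2+\frac\tau p\Big)\ln\Big(1+\frac{\eta^2\mp2\eta u}{u^2+\tau}\Big).$$

On the shell, $|u|\le1$, $\tau\le p$ and $u^2+\tau\ge1/4$. Hence $u^2+\tau\ge(1+\tau)/5$ and $1/p\le2/(1+\tau)$. The argument of the logarithm lies between $(1-2\eta)^2$ and $(1+2\eta)^2$. Differentiation therefore gives

$$|\partial_u^i\partial_\tau^l\psi|\le C\eta(1+\tau)^{-1-l},\qquad i+l\le3 .$$

Put $v=s/(1+s^2)$ and $(v_0,v_1,v_2,v_3)=(v^2,v,1,\sqrt p)$. This sequence is nondecreasing. Apply to $\psi$ a product of one, two or three frame fields, exactly $i$ of which are $e_1$. The result is a linear combination, with absolute coefficients, of the terms $s^i\tau^l\partial_u^i\partial_\tau^l\psi$ with $1\le i+l\le3$. It is therefore bounded by $C\eta v_i$. By (1), the connection terms in a covariant derivative never increase the number of factors $e_1$. Consequently,

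$$\text{a component of } d\psi,\ D^2\psi \text{ or } D^3\psi \text{ with } i \text{ entries } e_1 \text{ has modulus at most } C\eta v_i. \tag{3}$$

Next we show that $X=X_0e_0+X_1e_1$ satisfies

$$|X_1|\le2|X|_A,\qquad v|X_0|\le6|X|_{A_\xi}. \tag{4}$$

Every covector $\beta$ with $|\beta|\le1$ satisfies

$$|X|^2-\beta(X)^2\ge\big(\beta(e_0)X_1-\beta(e_1)X_0\big)^2 .$$

In $E_0$ we have $t\le1/4$ and $|y|\le1/(4\sqrt p)$. Thus $|db(e_0)|\ge7/8$ and $|db(e_1)|\le1/(8\sqrt p)$, and $\beta=db$ gives the first inequality in (4).

If $|u|\ge1/4$, then $|db_\xi(e_1)|=2s|u|/(u^2+s^2)\ge v/2$. Taking $\beta=db_\xi$, we get $v|X_0|/2\le|X|_{A_\xi}+|X_1|$. If $|u|<1/4$, then $\tau\ge3p/16$, so $v\le3/\sqrt p$. The second inequality in (4) follows in both cases.

The bounds for $d\psi$ and $D^2\psi$ follow from (3) and (4). Now expand $D^3\psi(X,Y,Z)$ in the frame. If a term has an entry $e_0$, say in the position of $X$, use $|X_0|\le\sqrt p|X|_A$ and apply (4) to the other two factors. The remaining term is at most $C\eta\sqrt p\,|X_1Y_1Z_1|\le C\eta\Theta_\xi$. ∎

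**2.2. Lemma.** *If $\eta$ is a sufficiently small absolute constant, then, with $\xi$ as in Lemma 2.1,*

$$|dW|+|D^2W|\le C,\qquad |D^3W|\le C\Theta_\xi .$$

*Moreover, if $|X|=1$ and $\delta=(D^2b+D^2b_\xi)(X,X)$, then*

$$D^2W(X,X)\ge\delta-\frac{\delta+1/p}{100},\qquad dW(X)^2\ge3.9-9\delta,\qquad |dW|^2\le dW(X)^2+10\delta+0.1. \tag{5}$$

**Proof.** We have $W=b+3b_\xi+3\psi$, $A_\xi\le3g_0$ and $A_\xi(X,X)=\delta+1/p$. So (2) and Lemma 2.1 give everything except the last two inequalities.

Put $\alpha=db(X)$, $\beta=db_\xi(X)$ and $V=db+3db_\xi$. Then $\delta=(1-\alpha^2)+(1-\beta^2)$, and

$$V(X)^2\ge\alpha^2+9\beta^2-6\ge4-9\delta,$$

$$|V|^2-V(X)^2\le\Big(\sqrt{1-\alpha^2}+3\sqrt{1-\beta^2}\Big)^2\le10\delta .$$

It remains to use $|V|\le4$ and $|dW-V|\le C\eta$. ∎

We fix such an $\eta$. The next lemma uses a standard disclosure argument from information-based complexity (cf. [9]).

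**2.3. Lemma.** *Suppose a randomized algorithm asks for the germs of $W$ at no more than $T$ points and, for every word $w$, returns a point of $E_n$ with probability at least $1/2$. Then $T\ge n/4-1$.*

**Proof.** Choose $w$ uniformly at random. If $x\notin E_j$, the summands of $B$ with index at least $j$ vanish near $x$. The germ of $W$ at $x$ then depends only on the first $j$ letters.

At a query $x$, disclose further letters one at a time, until the total number $j$ of disclosed letters satisfies $x\notin E_j$ or $j=n$. The answer is a function of the disclosed letters, and the other letters remain independent and uniform.

Suppose $j$ letters were known before the query. More than $l$ new letters are disclosed only if $x\in E_{j+l}$. The $2^l$ candidates for this set are disjoint, so that event has probability at most $2^{-l}$. Hence a query discloses at most two letters in expectation.

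Treat the output as one more query. A successful output forces all $n$ letters to be disclosed, and so $n/2\le2(T+1)$. ∎

**3. The lower bound.** We first give conditions under which $W$ produces hard admissible programs. For a convex function $u$ on $M$, write $\|X\|_u^2=\operatorname{Hess}u(X,X)$.

**3.1. Lemma.** *There are an absolute integer $L_0\ge20$ and an absolute $c>0$ with the following property. Let $p\ge1$, $q\ge p/10$, $L\ge L_0$ and $F=\{b\le qL\}$. Suppose a neighborhood of $F$ in $\mathbb H$ is identified with an open subset of a Hadamard surface $M$, so that $F$ is a closed geodesic ball of $M$.*

*Let $f$ be a smooth strictly increasing function of $b$ which vanishes at $b=qL$. Put $\Phi=-\ln(-f)$ and $h=e^{W/q}$. Assume that, for every word:*

*1) $\operatorname{Hess}f>0$ and $\operatorname{Hess}h>0$ on $F$;*

*2) $q\,d\Phi/db\ge1/L$ in the interior of $F$;*

*3) in the interior of $F$,*

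$$\frac{|\nabla^3f|}{-f}\le C_1p\,\|X\|_\Phi\|Y\|_\Phi\|Z\|_\Phi,\qquad |\nabla^3h|\le C_1p\sum_{\rm cyc}\|X\|_\Phi\|Y\|_h\|Z\|_h .$$

*Then $T(M;k,m,\Lambda)\ge c\,qL$ whenever $k\sqrt m\ge(2C_1+3)p$ and $\Lambda\ge7L$.*

**Proof.** Put $\rho=qL$, and let $n$ be the largest integer with $R_n^2\ge2e^{-\rho}$. Since $\rho\ge pL/10$, a large enough $L_0$ ensures $\rho\ge5$ and

$$n=\Big\lfloor\frac{\rho-\ln(32p)}{2\ln(2/\eta)}\Big\rfloor\ge\max\{8,c\rho\}.$$

For each word of length $n$ we take

$$f_0=-h,\qquad f_1=\dots=f_m=f,\qquad m\mu_0=e^{5L}.$$

*Extension to $M$.* Let $r$ be the distance from the center of $F$, and let $r_0$ be the radius of $F$. There are finitely many words, so condition 1) holds on a common ball of radius $r_1>r_0$. Multiply $f$ and each $h$ by a fixed nonnegative cutoff, equal to $1$ on this ball and compactly supported in the given neighborhood. Then add a large common multiple of $\beta(r)$, where $\beta$ is smooth, $\beta=0$ on $[0,r_0]$, and $\beta',\beta''>0$ beyond $r_0$.

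On a Hadamard surface, $\beta(r)$ has positive definite Hessian outside $F$. The modified functions are therefore convex on $M$. They are unchanged on $F$, and the modified $f$ is positive outside $F$. Thus (H1) holds. Each germ of the modified $h$ is either independent of $w$ or determined by the germ of $W$ at the same point.

*Self-concordance.* We have

$$\operatorname{Hess}\Phi=\frac{\operatorname{Hess}f}{-f}+d\Phi\otimes d\Phi,$$

$$\nabla^3\Phi(X,Y,Z)=\frac{\nabla^3f(X,Y,Z)}{-f}+\sum_{\rm cyc}d\Phi(X)\frac{\operatorname{Hess}f(Y,Z)}{-f}+2\,d\Phi(X)\,d\Phi(Y)\,d\Phi(Z).$$

So $|\nabla^3\Phi|\le(C_1p+5)\|X\|_\Phi\|Y\|_\Phi\|Z\|_\Phi$. The Hessian $H$ of $\phi=h/\mu+m\Phi$ dominates both $\mu^{-1}\operatorname{Hess}h$ and $m\operatorname{Hess}\Phi$. Hence

$$|\nabla^3\phi|\le\frac{4C_1p+5}{\sqrt m}\,\|X\|_H\|Y\|_H\|Z\|_H$$

for every $\mu>0$, which gives (H2).

*Values of the objective.* Since $|\xi_j|\le1$, we have $b_{\xi_j}\le b+\ln4$. At each point, $B$ is a convex combination of the $b_{\xi_j}$. Thus $W\le4\rho+3\ln4\le5\rho$ and $0<h\le e^{5L}$ on $F$. This proves (H3).

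The point $(\xi_n,e^{-\rho})$ belongs to $F\cap E_n$, and $B=-\rho$ there. Therefore $\min_Fh\le e^{-2L}$.

Outside $E_n$, each $b_{\xi_j}$ which occurs in $B$ with positive weight satisfies $\sigma_j\ge R_n$. For such an index put $d^2=(y-\xi_j)^2+t^2$, so that $d\ge\max\{t,R_n\}$. Then

$$b+3b_{\xi_j}\ge\ln\frac{d^6}{2t^4}\ge\ln\frac{R_n^2}{2}\ge-\rho .$$

Hence $h\ge e^{-L}$ on $F\setminus E_n$. Since $\epsilon=e^{5L-\Lambda}\le e^{-2L}$, every $\epsilon$-solution lies in $E_n$.

*The initial center.* The segment $y=0$, $1/2\le t\le1$ lies in $F^0\setminus E_0$. Near it, $\phi(\cdot,\mu_0)$ is even in $y$ and independent of $w$. At $t=1$ we have $e_0b=0$ and $e_0W=3$, so $e_0\phi>0$. At $t=1/2$ we have $e_0b=-3/5$, $e_0W=12/5$ and $h<1$, so condition 2) gives

$$q\mu_0\,e_0\phi\le\frac{12}5-\frac{3e^{5L}}{5L}<0 .$$

The segment therefore contains a critical point. This point is $x(\mu_0)$, and it is the same for all words.

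All data given to the algorithm are thus independent of $w$. Lemma 2.3 yields $T\ge n/4-1\ge n/8$. ∎

We verify the hypotheses for two kinds of metric. The first is conformal to $g_0$.

**3.2. Lemma.** *Let $q=p\ge40$. Suppose that either $\vartheta=1$ and $L\ge L_0$, or $\vartheta=0$ and $L=L_0$. Let $g=e^{2\omega}g_0$, where $d\omega=-(\vartheta/p)\,db$ on $F$. Then conditions 1)–3) hold, with an absolute $C_1$, for*

$$f=1-e^{L-b/p}\quad(\vartheta=1),\qquad f=b/p-L\quad(\vartheta=0).$$

**Proof.** Tensors written as $O(1/p)$ are measured with $g_0$. On $F$ we have $\nabla-D=O(1/p)$ and

$$\operatorname{Hess}u=D^2u+\frac\vartheta p\big(db\otimes du+du\otimes db-\langle db,du\rangle g_0\big).$$

*The constraint.* Put $\gamma=e^{\vartheta(L-b/p)}$, so that $df=(\gamma/p)\,db$. Since $|db|^2g_0-db\otimes db\le D^2b$,

$$\operatorname{Hess}f=\frac\gamma p\Big[D^2b+\frac\vartheta p\big(db\otimes db-|db|^2g_0\big)\Big]\ge\frac{\gamma}{2p}D^2b>0 .$$

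In both cases $\kappa=\gamma/(-f)=p\,d\Phi/db$ is at least $1/L_0$. This proves 2). Using $A\le2(D^2b+db\otimes db/p)$, we also get

$$\operatorname{Hess}\Phi\ge\frac\kappa{2p}D^2b+\frac{\kappa^2}{p^2}\,db\otimes db\ge\frac{c\kappa}{p}A,\qquad\text{hence}\qquad \sqrt p\,|X|_A\le Cp\|X\|_\Phi . \tag{6}$$

Differentiating the Hessian of $f$ gives $\nabla^3f=(\gamma/p)\big(D^3b+O(1/p)\big)$. By (2) and (6),

$$\frac{|\nabla^3f|}{-f}\le C\frac\kappa p\sqrt p\,|X|_A|Y|_A|Z|_A\le Cp\,\|X\|_\Phi\|Y\|_\Phi\|Z\|_\Phi .$$

*The objective.* We have $\operatorname{Hess}h=(h/p)(D^2W+Q/p)$, where

$$Q=dW\otimes dW+\vartheta\big(db\otimes dW+dW\otimes db-\langle db,dW\rangle g_0\big).$$

Let $|X|=1$. The covector $2\,dW(X)\,g_0(X,\cdot)-dW$ is a reflection of $dW$, so it has norm $|dW|$. Therefore (5) gives

$$Q(X,X)\ge dW(X)^2-|dW|\ge dW(X)^2-1-\tfrac14|dW|^2\ge1.9-10\delta .$$

Together with the first inequality in (5) and $p\ge40$, this yields

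$$\operatorname{Hess}h\ge\frac h{2p}A_\xi>0. \tag{7}$$

The tensors $dW$, $D^2W$, $Q$ and $DQ$ are bounded by Lemma 2.2. Consequently $\nabla^3h=(h/p)\big(D^3W+O(1/p)\big)$. By (2) and Lemma 2.2, $|\nabla^3h|\le C(h/p)\Theta_\xi$. Now (6) and (7) give the second inequality in 3). ∎

The second metric has the same unparametrized geodesics as $g_0$. It accounts for the additive term $\Lambda$.

Identify $\mathbb H$ with the Klein disc $\{u\in\mathbb R^2:u\cdot u<1\}$, sending $(0,1)$ to the origin. Then

$$b=-\tfrac12\ln(1-u\cdot u),\qquad g_0=e^{2b}\,du\cdot du+db\otimes db .$$

Let $g_1$ be the Klein metric, of curvature $-1$, on the larger disc $u\cdot u<2$. For $g_1$, the set $\mathbb H$ is a ball of finite radius and $F$ is a concentric ball.

**3.3. Lemma.** *Let $g=g_1$, $p=1$, $q=1/10$ and $L\ge L_0$. Then conditions 1)–3) hold for a suitable $f$, with an absolute $C_1$.*

**Proof.** The Christoffel form of $g_0$ in the coordinates $u$ is $db(X)Y+db(Y)X$. The same formula holds for $g_1$, with $-\frac12\ln(1-u\cdot u/2)$ in place of $b$. Subtracting, we find

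$$\nabla_XY=D_XY+\theta(X)Y+\theta(Y)X,\qquad \theta=-\frac{db}{1+e^{-2b}} .$$

Here $|\theta|\le1$ and $|D\theta|\le C$. For $h=e^{10W}$ and $|X|=1$, the inequalities (5) give

$$\begin{aligned}
h^{-1}\operatorname{Hess}h(X,X)&=10D^2W(X,X)+100\,dW(X)^2-20\,\theta(X)\,dW(X)\\
&\ge9.9\,\delta-0.1+50\,dW(X)^2-2\\
&\ge9.9\,\delta-2.1+(3.9-9\delta)\ge1 .
\end{aligned}$$

Since $p=1$, the first three derivatives of $W$ are bounded in the metric $g_0$. Thus $|\nabla^3h|\le Ch|X||Y||Z|$.

The hyperbolic cosine of the $g_1$-distance from the origin is $\ell=\sqrt2\,(1+e^{-2b})^{-1/2}$. It satisfies $\operatorname{Hess}\ell=\ell g_1$. Take $f=\ell-\ell|_{b=qL}$. Then

$$-f\le\sqrt2-\ell\le e^{-2b},\qquad df/db\ge e^{-2b}/2 .$$

So $d\Phi/db\ge1/2$, which proves 2). Since $g_1\ge du\cdot du/2$, we obtain

$$\operatorname{Hess}\Phi\ge e^{2b}g_1+d\Phi\otimes d\Phi\ge g_0/4 .$$

The inequality for $h$ in 3) follows. The inequality for $f$ follows from $\nabla^3f/(-f)=d\Phi\otimes g_1$. ∎

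**Proof of Theorem 1.1, part 2).** Fix a smooth function $\zeta$ with

$$\zeta(s)=0\ \ (s\le0),\qquad \zeta(s)=s-\tfrac12\ \ (s\ge1),\qquad 0\le\zeta'\le1,\qquad|\zeta''|\le2 .$$

For each pair of integers $p\ge40$, $L\ge L_0$ with $L+1\le\ln a$, consider the function $\zeta(L+1-b/p)$. Its support is a compact ball. Move these functions by isometries of $\mathbb H$, so that their supports form a disjoint, locally finite family in $\{y>0\}$. Let $\omega$ be their sum, which is zero if there are no such pairs. Define

$$M_a=(\mathbb H,\,e^{2\omega}g_0).$$

This metric is complete because $\omega\ge0$. Its curvature is $K=-e^{-2\omega}(1+\Delta\omega)$, where $\Delta$ is the Laplacian of $g_0$. On the support indexed by $(p,L)$,

$$|\Delta\omega|\le\frac2p+\frac2{p^2}<\frac1{10},\qquad 0\le\omega\le L+\frac12 .$$

Thus $-1.1\le K<0$ everywhere. Since $\frac{11}{9}e^{2L+1}\le a^2$ for each pair used, $M_a$ is $a$-pinched.

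The surface contains the ball $F$ of Lemma 3.2, with $\vartheta=1$, for each pair used. This is a geodesic ball, by rotational symmetry. The region $\{y<0\}$ contains hyperbolic balls of every radius. So it accommodates Lemma 3.2 with $\vartheta=0$, and also Lemma 3.3.

Take one constant $C_1$ for both lemmas, and put $p=\lfloor k\sqrt m/(2C_1+3)\rfloor$. For large $C_0$ we have $p\ge40$ and $\Lambda\ge7L_0$. Let

$$L=\big\lfloor\min\{\Lambda/7,\ \ln a-1\}\big\rfloor .$$

If $L\ge L_0$, Lemmas 3.1 and 3.2 with $\vartheta=1$ give $T\ge cpL$. Otherwise $\ln a<L_0+1$, and the same lemmas with $\vartheta=0$ give $T\ge cp$. In either case,

$$T\ge c\,k\sqrt m\,\min\{\Lambda,1+\ln a\}.$$

Finally, Lemmas 3.1 and 3.3, with $L=\Lambda/7$, give $T\ge c\Lambda$. Averaging the two estimates completes the proof. ∎

**Remark.** The hard programs repeat one constraint $m$ times. The lower bound does not rest on this redundancy, since it includes the case $m=1$, $k\ge C_0$.

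**4. The upper bound.** We begin with Udrişte's short-step estimate, in the form needed here.

**4.1. Proposition** [13], [8]. *On every Hadamard surface, $T\le Ck\sqrt m\,\Lambda$ for $\Lambda\ge1$.*

**Proof.** Let $N=-H^{-1}d\phi$ and $\lambda=k\|N\|_H$. By [8, Theorem 1.2], if $\lambda<1$, then $\exp_xN\in F^0$, and the value of $\lambda$ there is at most $(\lambda/(1-\lambda))^2$. By [13, Lemma 3.4], replacing $\mu$ by $(1-\theta)\mu$ changes $\lambda$ to at most $(\lambda+\theta k\sqrt m)/(1-\theta)$.

Take $\theta=1/(30k\sqrt m)$ and start at $x(\mu_0)$. A reduction of $\mu$ followed by one Newton step then preserves the condition $\lambda\le1/4$.

Suppose this condition holds at $(x,\mu)$. Follow the geodesic from $x$ to a maximizer, with initial $H$-speed one, and let it arrive at time $s_*$. Along it $\phi''\ge(1+ks)^{-2}$, so $\phi'\ge0$ from time $s_1=1/(3k)$ on. Before $s_1$ we have $f_0'\le f_0'(0)\le\mu(\sqrt m+1)$, so $f_0$ gains at most $m\mu$. If $s_*>s_1$, the remaining gain is at most

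$$(s_*-s_1)f_0'(s_1)\le\mu\sum_{\alpha=1}^m\frac{(s_*-s_1)f_\alpha'(s_1)}{-f_\alpha(s_1)}\le m\mu ,$$

by convexity of the $f_\alpha$. Hence $x$ is a $2m\mu$-solution, and $\lceil(\Lambda+\ln2)/\theta\rceil$ steps suffice. ∎

From now on, $-a^2\le K\le-1$ with $a<\infty$. Put

$$\nu=k^2m,\qquad \Psi=-k^2\sum_{\alpha=1}^m\ln(-f_\alpha),\qquad G=\operatorname{Hess}\Psi,\qquad \|X\|^2=G(X,X).$$

Letting $\mu\to\infty$ in (H2), and using the Cauchy–Schwarz inequality, we get

$$|\nabla^3\Psi|\le2\|X\|\|Y\|\|Z\|,\qquad d\Psi(X)^2\le\nu\|X\|^2. \tag{8}$$

We use the following standard consequences (see [8], [10]).

- If $\|X\|<1$, then $\exp_xX\in F^0$. Since $F$ is bounded, $G$ is positive definite.
- A $g$-geodesic $\gamma$ with $\|\dot\gamma(0)\|=1$ satisfies $(1+s)^{-1}\le\|\dot\gamma(s)\|\le(1-s)^{-1}$ for $0\le s<1$.
- Parallel transport by $\nabla$ along a curve of $G$-length $\ell$ changes $G$-norms by a factor at most $e^\ell$. So the density $\varrho$ of $G$-area with respect to $g$-area changes by a factor at most $e^{2\ell}$.

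The function $\Psi$ is $G$-Lipschitz and tends to infinity at $\partial F$. Hence $G$ is complete on $F^0$, and $\Psi$ has a unique minimum point $z$.

We need a bound on the diameter of $F$. Bounds of this type were first obtained in [4].

**4.2. Lemma.** *The $g$-diameter $d$ of $F$ is at most $C\sqrt\nu$.*

**Proof.** At $x\in F^0$, let $Y$ be a $g$-unit vector, and let $X$ be $g$-orthogonal to $Y$ with $\|X\|=1$. Transport $Y$ along $\gamma(s)=\exp_xsX$, $0\le s\le1/2$. Then $\|\dot\gamma\|\le2$ and $\|Y(s)\|\le2\|Y(0)\|$. The Ricci identity gives

$$|K|\,|d\Psi(\dot\gamma)|=\big|\nabla^3\Psi(\dot\gamma,Y,Y)-\nabla^3\Psi(Y,\dot\gamma,Y)\big|\le32\|Y(0)\|^2 .$$

On the other hand, $d\Psi(\dot\gamma)$ increases by at least $\int_0^{1/2}(1+s)^{-2}ds=1/3$. Since $|K|\ge1$, it follows that $G\ge g/192$.

Along a $g$-unit geodesic in $F^0$, the derivative $u$ of $\Psi$ therefore satisfies $2u'\ge1/192+u^2/\nu$. The length of the geodesic is thus at most $2\pi\sqrt{192\nu}$. ∎

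The next estimate is specific to dimension two. The Newton vector field determines a frame, and this frame controls the total curvature of $G$.

**4.3. Lemma.** *The $G$-ball $B_r$ of radius $r$ about $z$ has $G$-area at most $\pi r^2e^{6r}$.*

**Proof.** Let $V=G^{-1}d\Psi$ and $\lambda=\|V\|$. Differentiating $G(V,\cdot)=d\Psi$ gives $\|\nabla_XV-X\|\le2\lambda\|X\|$. In particular, the only zero $z$ of $V$ has index one.

By the Koszul formula and (8), the Riemannian connection $\nabla^G$ of $G$ differs from $\nabla$ by a tensor of $G$-norm at most $3$. Hence, away from $z$,

$$\|\nabla^G_X(V/\lambda)\|\le(5+1/\lambda)\|X\| .$$

Along a $g$-geodesic issuing from $z$, put $u=\Psi'/\sqrt{\Psi''}$, and let $\sigma$ be the $G$-arc length. Then $u(0)=0$, and $du/d\sigma\ge1-u$ by (8). At $G$-distance $r$ from $z$ we therefore have $\lambda\ge u\ge1-e^{-r}\ge r/(1+r)$. So the connection form of the $G$-orthonormal frame determined by $V/\lambda$ has norm at most $6+1/r$ on $\partial B_r$.

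We now use the Fiala–Hartman inequality ([7]; [12, Chapter 4]). On a complete noncompact surface, for almost every $r$, the boundary of $B_r$ consists of finitely many piecewise smooth closed curves. For such radii $r_1<r_2$, its length $l(r)$ satisfies

$$l(r_2)-l(r_1)\le\int_{r_1}^{r_2}\Big(2\pi\chi(B_r)-\int_{B_r}K^G\Big)dr ,$$

where $K^G$ is the curvature and $\chi(B_r)$ is the Euler characteristic. Also, the area of $B_r$ is $\int_0^r l$.

Here $\chi(B_r)\le1$, since $B_r$ is connected. Apply Stokes' formula to the connection form, whose only singularity has index one. This gives

$$\Big|2\pi-\int_{B_r}K^G\Big|\le(6+1/r)\,l(r).$$

Gronwall's inequality yields $l(r)\le l(r_1)(r/r_1)e^{6r}$. Letting $r_1\to0$, we obtain $l(r)\le2\pi re^{6r}$, and integration completes the proof. ∎

For $x\in F$ and $0<\tau\le1$, define the contraction $\Gamma_{x,\tau}(\exp_xX)=\exp_x\tau X$. It maps $F$ into $F$. Write $|S|$ for the $g$-area of a set $S$.

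**4.4. Theorem.** *For every $x_*\in F$ and $0<\tau\le1$,*

$$|\Gamma_{x_*,\tau}F|\ge\tau^2e^{-C\sqrt\nu\,(1+\ln a)}\,|F| .$$

**Proof.** A normal Jacobi field vanishing at $s=0$ has length $J$ with $J'/J\le a\coth as\le a+1/s$. At distance $r$ from $x$, the Jacobian of $\Gamma_{x,\tau}$ is therefore

$$\tau\,\frac{J(\tau r)}{J(r)}\ge\tau^2e^{-a(1-\tau)r}. \tag{9}$$

We shall use (9) only when $(1-\tau)r\le d/a$. Put

$$j=\lceil\log_2a\rceil+1,\qquad \delta=2^{-j}\le\frac1{2a},\qquad \ell=j\sqrt\nu .$$

Let $\gamma:[0,1]\to F$ be a $g$-geodesic issuing from $z$, and let $u=(\Psi\circ\gamma)'$. Convexity of the constraints gives $0\le u(s)\le\nu/(1-s)$. By the Cauchy–Schwarz inequality, the $G$-length of $\gamma$ on $[1-2^{1-i},1-2^{-i}]$ is

$$\int\sqrt{u'}\le\big(2^{-i}\,u(1-2^{-i})\big)^{1/2}\le\sqrt\nu .$$

Summing over $i=1,\dots,j$ shows that $\Gamma_{z,1-\delta}F$ lies in the closed ball $B_\ell$. By (9) and Lemma 4.3,

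$$\tfrac14e^{-d}|F|\le|\Gamma_{z,1-\delta}F|\le\frac{\pi\ell^2e^{8\ell}}{\varrho(z)}. \tag{10}$$

Now let $x_1=\Gamma_{z,1-\delta}(x_*)$ and $U=\exp_{x_1}\{\|X\|<\delta\}\subset F$. The exponential map of a Hadamard surface does not decrease area. Hence

$$|U|\ge\frac{\pi\delta^2}{\varrho(x_1)}\ge\frac{\pi\delta^2e^{-2\ell}}{\varrho(z)} .$$

A vector with $\|X\|<1$ has $g$-length at most $d$, because its exponential lies in $F$. So $U$ lies within distance $\delta d$ of $x_1$, and within distance $2\delta d\le d/a$ of $x_*$. Using (9) again, and then (10), we find

$$|\Gamma_{x_*,\tau}F|\ge\tau^2e^{-d}|U|\ge\frac{\tau^2\delta^2e^{-2d-10\ell}}{4\ell^2}\,|F| .$$

Since $\nu\ge1$ and $d\le C\sqrt\nu$, the last expression is at least $\tau^2e^{-C\ell}|F|$. ∎

**Proof of Theorem 1.1, part 1).** By Proposition 4.1, it suffices to prove

$$T\le C\big(\sqrt\nu\,(1+\ln a)+\Lambda\big)\qquad(a<\infty).$$

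We use the centerpoint theorem of [11] in dimension two. Every compact convex set $S$ of positive area in a Hadamard surface contains a point $x$ such that each half-plane bounded by a geodesic through $x$ contains at most $2/3$ of the area of $S$.

Start with $S_0=F$, and query a centerpoint $x_i$ of $S_i$. If $df_0(x_i)=0$, then $x_i$ is optimal. Otherwise put

$$S_{i+1}=S_i\cap\exp_{x_i}\{X:df_0(X)\ge0\}.$$

Half-planes of a Hadamard surface are convex, so $S_{i+1}$ is convex. Also $|S_{i+1}|\le\frac23|S_i|$. By concavity, every discarded point has objective value less than $f_0(x_i)$.

Let $x_*$ be a maximizer and $\tau=e^{-\Lambda}$. By concavity and (H3), every point of $\Gamma_{x_*,\tau}F$ is an $\epsilon$-solution. By Theorem 4.4, after $C(\sqrt\nu(1+\ln a)+\Lambda)$ queries the remaining set has smaller area than $\Gamma_{x_*,\tau}F$. Some $\epsilon$-solution has then been discarded, so the best queried point is an $\epsilon$-solution. ∎
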